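\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vw}{\bm{w}}
\newcommand{\tw}{\tilde{\bm{w}}}
\newcommand{\wopt}{\bm{w}_{\rm opt}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vr}{\bm{r}}
\newcommand{\Td}{T_t^{\rm d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\begin{document}
\title{A Short Convergence Proof for Adaptive Deadline\\ and Batch Layered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronous federated learning (FL) can make use of slow clients by averaging each layer over those who finish it before a deadline. The ADEL-FL scheme of Goren, Lang, Shlezinger, and Cohen selects deadlines and batch sizes for such aggregation by minimizing a convergence bound. However, the known proof of this bound requires a Poisson calculation, a variance recursion across rounds, and three lemmas imported from the analysis of federated averaging. We derive it from one identity for the aggregation weights, the Cauchy--Schwarz inequality, and the expansion of a square. The proof imports no result, needs fewer hypotheses, and lowers the noise constant of an $L$-layer model by a factor of at least $16L/5$. Like the original, it takes clients to be equally likely to deliver a given layer, and the denominators in the bound to be positive. We show that neither convention can be dropped, and quantify the effect of batch-size rounding on the first.
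\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{ederated} learning (FL) fits one model to data held by many clients, who send a server their model updates and keep the data~\cite{mcmahan}. In federated averaging (FedAvg), a round ends when the last client reports. A few slow devices, known as \emph{stragglers}, can therefore set the pace of the entire system.

One remedy is to accept partial work. Backpropagation produces the gradient from the last layer to the first, so a client stopped by a deadline still holds part of it. Straggler-aware layer-wise FL (SALF), due to Lang, Cohen, and Shlezinger~\cite{salf}, averages every layer over the clients that reached it, with a correction that makes the result unbiased. Goren, Lang, Shlezinger, and Cohen~\cite{adel} developed this into ADEL-FL, where deadlines vary between rounds and batch sizes vary between clients. Their main theorem bounds the expected squared distance to the optimal model. The more recent scheme of~\cite{fedplt} fixes in advance which blocks each client trains, and is analyzed under an additional alignment assumption.

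The analyses in~\cite{salf,adel} follow Li \emph{et al.}~\cite{li} in comparing the layer-wise model with a FedAvg model. In~\cite{adel}, this takes four steps: $(i)$ the probability that a layer is missed is bounded through a Poisson law and an incomplete gamma identity; $(ii)$ unbiasedness is obtained by conditioning on the number of contributors and applying~\cite[Lem.~4]{li}; $(iii)$ the gap between the two models is controlled by~\cite[Lem.~5]{li} and a recursion across rounds, which requires monotone schedules; and $(iv)$ the progress of FedAvg is taken from~\cite[Lem.~1]{li}. We know of no other proof of the bound.

We show that the comparison with FedAvg is unnecessary. The allowance that~\cite{adel} makes for the \emph{deviation} from the FedAvg step already exceeds the second moment of the \emph{whole} step. It thus suffices to treat ADEL-FL as ordinary stochastic gradient descent (SGD) and to bound that second moment directly.

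The tools we use are known. The SGD recursion is the classical one of stochastic approximation, see Nemirovski \emph{et al.}~\cite[Sec.~2.1]{nemirovski}. Random aggregation weights are used to describe client sampling by Fraboni \emph{et al.}~\cite{fraboni}, and their means under random availability appear in~\cite{xiang,rahimi}. The unbiasedness of the layer-wise rule is due to~\cite{salf,adel}. Our contribution is to observe that these tools, applied to each layer, give the whole theorem in a few lines.

\subsection*{Summary of Contributions}
\begin{itemize}[leftmargin=10pt]
\item {\bf Short Proof}: We prove \cite[Thm.~1]{adel} with no auxiliary model, no variance recursion, and no calculation involving the latency distribution. Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the complete argument.
\item {\bf Stronger Guarantee}: The noise constant, at least $4LG^2$ in~\cite{adel} for gradient bound $G$, becomes $5G^2/4$. This form needs neither smoothness, nor the variance bound, nor monotone schedules.
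\item {\bf Scope of the Bound}: Separately from the proof, we show that two conventions implicit in~\cite{adel} are necessary, and extend the bound to the unequal participation that rounded batch sizes can cause.
\end{itemize}

Section~\ref{sec:model} recalls the model and the bound to be proved. Section~\ref{sec:analysis} states and discusses our results, and Section~\ref{sec:conclusion} closes with a summary.

\section{Preliminaries and Problem Formulation}\label{sec:model}
This section reviews the setting of~\cite{adel}. Sections~\ref{subsec:fl} and~\ref{subsec:het} describe the learning procedure, Section~\ref{subsec:assumptions} lists the hypotheses, and Section~\ref{subsec:problem} states the target bound.

\subsection{Federated Learning}\label{subsec:fl}
Each of $U\ge2$ users holds an empirical risk $F_u:\R^n\to\R$. The server seeks
\begin{equation*}
\wopt=\arg\min_{\vw}F(\vw),\qquad F\triangleq\frac1U\sum_{u=1}^U F_u .
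\end{equation*}
In round $t\in\{1,\dots,R\}$ it broadcasts its model $\tw_t$. User $u$ draws a uniformly random batch $i_t^u$ of size $S_t^u\ge1$. With learning rate $\eta_t>0$, its local update is
\begin{equation}\label{eq:local}
\vw_{u,t}=\tw_t-\eta_t\vg_{u,t},\qquad
\vg_{u,t}\triangleq\nabla F_u(\tw_t;i_t^u).
\end{equation}
Batches are drawn afresh in each round, so that $\E[\vg_{u,t}\mid\tw_t]=\nabla F_u(\tw_t)$.

\subsection{Computation and Communication Heterogeneity}\label{subsec:het}
The coordinates are split into $L$ layers, and a superscript $l$ on a vector selects layer $l$. Users process the layers in the order $L,\dots,1$. Let $\cU_t^l$ be the set of users whose layer $l$ reaches the server by the deadline $\Td$, and let $p_t^l\triangleq\Pr(\cU_t^l=\emptyset)$. The deadlines, batch sizes, and learning rates are fixed before training.

If $\cU_t^l$ is empty, the server keeps $\tw_{t+1}^l=\tw_t^l$. Otherwise it sets
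\begin{equation}\label{eq:rule}
\tw_{t+1}^l=\frac{1}{1-p_t^l}\Bigg(\frac{1}{|\cU_t^l|}\sum_{u\in\cU_t^l}\vw_{u,t}^l-p_t^l\tw_t^l\Bigg).
\end{equation}

\subsection{Assumptions}\label{subsec:assumptions}
We keep the labels of~\cite{adel}. The first group concerns the objectives.
\begin{enumerate}[leftmargin=18pt,label={\em A\arabic*}]
\item\label{A1} {\em \underline{Convexity and Smoothness}}: There are $0<\rho_c\le\rho_s$ such that, for all $u$, $\vw$, and $\vw'$, the quantity
\[
F_u(\vw')-F_u(\vw)-(\vw'-\vw)^T\nabla F_u(\vw)
\]
lies between $\frac{\rho_c}{2}\|\vw'-\vw\|^2$ and $\frac{\rho_s}{2}\|\vw'-\vw\|^2$.
\item\label{A2} {\em \underline{Variance Bound}}: For all $u$, $t$, and $\vw$,
\[
\E\|\nabla F_u(\vw;i_t^u)-\nabla F_u(\vw)\|^2\le\sigma_u^2/S_t^u .
\]
\item\label{A3} {\em \underline{Gradient Bound}}: For all $u$ and $t$, $\E\|\vg_{u,t}\|^2\le G^2$.
\end{enumerate}
In~\cite{adel} the gradient bound is imposed at every $\vw\in\R^n$, which implies \ref{A3} by conditioning on $\tw_t$. We use the weaker form because no strongly convex function satisfies the global one~\cite{nguyen}. In contrast, \ref{A3} holds for some $G$ whenever the datasets are finite and $\tw_1$ is fixed, since only finitely many models are reachable in $R$ rounds.

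The second group concerns timing.
\begin{enumerate}[leftmargin=18pt,label={\em B\arabic*}]
\item\label{B1} {\em \underline{Computational Model}}: The time user $u$ spends on a layer in round $t$ is exponential with mean $S_t^u/P_u$. These times are independent of one another, of the batches, and of $\tw_1$. Progress is identically distributed over the users:
\begin{equation}\label{eq:sym}
\Pr(u\in\cU_t^l)\ \text{does not depend on }u.
\end{equation}
\item\label{B2} {\em \underline{Communication Model}}: An upload by user $u$ takes a fixed time $b_u$, leaving $\Td-b_u$ for computation.
\item\label{B3} {\em \underline{Batch Size}}: For a common parameter $m>0$,
\[
S_t^u=\lfloor x_t^u\rfloor,\qquad x_t^u\triangleq mP_u(\Td-b_u)/\Td .
\]
\end{enumerate}
In~\cite{adel} the times in \ref{B1} are called i.i.d., although their means may depend on $u$ and $t$. Property~\eqref{eq:sym} is the meaning given to this clause in the proofs there. It is invoked in \cite[App.~A]{adel} to equate the users' probabilities of missing a layer, and underlies the uniform sampling in \cite[App.~B and~C]{adel}.

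\subsection{Problem Formulation}\label{subsec:problem}
Let $\Delta_t\triangleq\E\|\tw_t-\wopt\|^2$, with $\Delta_1<\infty$. As in \cite[App.~D]{adel}, the final expectation covers both the batches and the computation times. Write
\begin{align*}
\Gamma&\triangleq F(\wopt)-\frac1U\sum_{u=1}^U\min_{\vw}F_u(\vw)\ \ge0,\\
q_t^l&\triangleq Q\big(L+1-l,\ \Td/m\big)^U\ \ge0,
\end{align*}
where $Q(k,x)\triangleq\frac{1}{(k-1)!}\int_x^\infty s^{k-1}e^{-s}ds$. The constants of~\cite{adel} are
\begin{equation}\label{eq:constants}
\begin{aligned}
B_t&\triangleq\frac1{U^2}\sum_{u=1}^U\frac{\sigma_u^2}{x_t^u-1}+6\rho_s\Gamma,\\
C_t&\triangleq G^2\frac{4U}{U-1}\sum_{l=1}^L\frac{1+q_t^l}{1-5q_t^l}.
\end{aligned}
\end{equation}
They serve there as upper bounds on variances, and their derivation takes the denominators to be positive. We keep this convention whenever $B_t$ and $C_t$ appear. Our task is to prove the following statement, which is \cite[Thm.~1]{adel}.

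\begin{problem}\label{problem}
Assume \ref{A1}--\ref{A3} and \ref{B1}--\ref{B3}. Let $\eta_1\le\frac1{4\rho_s}$ and, in every round, $\eta_{t+1}\le\eta_t\le2\eta_{t+1}$, $T_{t+1}^{\rm d}\le\Td$, and $p_t^1<0.2$. Show that
\begin{equation}\label{eq:target}
\begin{aligned}
\Delta_{R+1}\le{}&\Delta_1\prod_{t=1}^R(1-\eta_t\rho_c)\\
&+\sum_{t=1}^R\eta_t^2(B_t+C_t)\prod_{\tau=t+1}^R(1-\eta_\tau\rho_c).
\end{aligned}
\end{equation}
\end{problem}

\section{Convergence of ADEL-FL}\label{sec:analysis}
Section~\ref{subsec:step} rewrites a round as one SGD step, and Section~\ref{subsec:bound} solves Problem~\ref{problem}. Section~\ref{subsec:discussion}, which the solution does not use, examines the scope of the result. The proofs appear in the appendices.

\subsection{The Aggregated Step}\label{subsec:step}
Define the weights
\begin{equation*}
a_{u,t}^l\triangleq
\begin{cases}
\dfrac{1}{(1-p_t^l)\,|\cU_t^l|}, & u\in\cU_t^l,\\[2mm]
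0, & \text{otherwise}.
\end{cases}
\end{equation*}
When \eqref{eq:local} is substituted into \eqref{eq:rule}, the coefficient of $\tw_t^l$ equals one. Hence, whether or not $\cU_t^l$ is empty,
\begin{equation}\label{eq:sgd}
\tw_{t+1}^l=\tw_t^l-\eta_t\vh_t^l,\qquad
\vh_t^l\triangleq\sum_{u=1}^U a_{u,t}^l\,\vg_{u,t}^l .
\end{equation}
We need only two facts about the vector $\vh_t$ formed by these $L$ blocks.

\begin{lemma}[Moments of the step]\label{lemma}
Under \ref{A3} and \ref{B1}--\ref{B3},
\begin{equation*}
\E[\vh_t\mid\tw_t]=\nabla F(\tw_t),\qquad
\E\|\vh_t\|^2\le\frac{G^2}{1-p_t^1}.
\end{equation*}
\end{lemma}

No factor of $L$ appears, because the layers of each gradient are reassembled before \ref{A3} is applied.

\subsection{Convergence Bound}\label{subsec:bound}
Inserting Lemma~\ref{lemma} into the classical SGD recursion gives our main result.

\begin{theorem}\label{theorem}
Assume the strong convexity in \ref{A1}, together with \ref{A3} and \ref{B1}--\ref{B3}. Then, in every round,
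\begin{equation}\label{eq:onestep}
\Delta_{t+1}\le(1-2\eta_t\rho_c)\Delta_t+\frac{\eta_t^2G^2}{1-p_t^1}.
\end{equation}
If $\eta_t\le1/\rho_c$ and $p_t^1<0.2$ for all $t$, then \eqref{eq:target} holds with $\frac54G^2$ in place of $B_t+C_t$. In particular, \eqref{eq:target} itself holds under the hypotheses of Problem~\ref{problem}.
\end{theorem}

\subsection{Discussion}\label{subsec:discussion}
Inequality~\eqref{eq:onestep} is attained. For $L=R=1$, $F_u(\vw)=\frac{\rho_c}{2}\|\vw\|^2$, exact gradients, a fixed $\tw_1$, and $G=\rho_c\|\tw_1\|$, every step in its proof is an equality. Moreover, $\frac54G^2\le B_t+C_t$ for every admissible schedule. The dependence of $B_t+C_t$ on $m$ and $\Td$ is therefore best regarded as a design criterion, whose merit is supported by the experiments in~\cite{adel}.

We next examine the two conventions inherited from~\cite{adel}, namely \eqref{eq:sym} and the positive denominators in \eqref{eq:constants}. Delivering layer $l$ requires $L+1-l$ exponential times, whose sum has a gamma law. Thus, without using \eqref{eq:sym},
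\begin{equation}\label{eq:delivery}
\Pr(u\notin\cU_t^l)=Q(L+1-l,\lambda_t^u),\quad
\lambda_t^u\triangleq\frac{\Td}{m}\cdot\frac{x_t^u}{S_t^u}.
\end{equation}
If $S_t^u=x_t^u>1$ for all $u$, both conventions hold automatically, since \eqref{eq:delivery} gives \eqref{eq:sym} and $q_t^l=p_t^l\le p_t^1<0.2$. When the floor in \ref{B3} is active, no proof can do without them.

\begin{proposition}[Necessity of the conventions]\label{prop:necessary}
The statement in Problem~\ref{problem} becomes false if \eqref{eq:sym} is omitted, even when the computation times themselves are i.i.d. It also becomes false if $1-5q_t^l$ may be negative.
\end{proposition}

Proposition~\ref{prop:necessary} refers to \ref{A3} along the iterates. With the global gradient bound there are no instances at all, and the statement is vacuously true under any reading.

When rounding does break \eqref{eq:sym}, our argument still applies with one extra term. We measure the imbalance by
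\[
\epsilon_t\triangleq\max_{u,l}\big|U\,\E[a_{u,t}^l]-1\big| .
\]

\begin{proposition}[Rounded batch sizes]\label{prop:rounding}
Assume \ref{A1}, \ref{A3}, and \ref{B1}--\ref{B3} without \eqref{eq:sym}. Then
\begin{equation}\label{eq:biased}
\Delta_{t+1}\le(1-\eta_t\rho_c)\Delta_t
+\eta_t^2G^2\left(\frac{1+\epsilon_t}{1-p_t^1}+\frac{\epsilon_t^2}{\eta_t\rho_c}\right),
\end{equation}
and
\begin{equation}\label{eq:eps}
\epsilon_t\le2\Big(\big(1+1/\min\nolimits_uS_t^u\big)^L-1\Big).
\end{equation}
Consequently, \eqref{eq:target} still holds if $\eta_t\le1/\rho_c$, $p_t^1<0.2$, and $\epsilon_t^2\le L\eta_t\rho_c$ for all $t$.
\end{proposition}

For given learning rates, rounding is therefore harmless once the batches are large enough.

\section{Conclusion}\label{sec:conclusion}
We gave a short, self-contained proof of the ADEL-FL convergence bound. A layer-wise round is an unbiased SGD step whose direction has second moment at most $G^2/(1-p_t^1)$, and the bound follows with a smaller constant that does not grow with the depth. The same argument shows where symmetry between the users is needed and bounds the cost of losing it.

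\appendices
\section{Proof of Lemma~\ref{lemma}}\label{app:lemma}
By the definition of the weights,
\begin{equation}\label{eq:sum}
\sum_{u=1}^U a_{u,t}^l=\frac{\mathbf{1}\{\cU_t^l\ne\emptyset\}}{1-p_t^l}.
\end{equation}
The right side has mean one. By \ref{B1}, users join $\cU_t^l$ independently and with equal probabilities, so the $U$ terms on the left have the same law. Hence $\E[a_{u,t}^l]=1/U$. The weights are independent of $(\tw_t,\vg_{1,t},\dots,\vg_{U,t})$, and therefore
\begin{equation*}
\E[\vh_t\mid\tw_t]=\frac1U\sum_{u=1}^U\E[\vg_{u,t}\mid\tw_t]=\nabla F(\tw_t).
\end{equation*}

A user who delivers layer $1$ delivers every layer, so $p_t^l\le p_t^1$ and the sum \eqref{eq:sum} is at most $1/(1-p_t^1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|\vh_t^l\|^2\le\frac{1}{1-p_t^1}\sum_{u=1}^U a_{u,t}^l\|\vg_{u,t}^l\|^2 .
\end{equation}
Taking expectations, summing over $l$, and applying \ref{A3} gives
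\begin{equation*}
\E\|\vh_t\|^2\le\frac{1}{(1-p_t^1)U}\sum_{u=1}^U\E\|\vg_{u,t}\|^2\le\frac{G^2}{1-p_t^1},
\end{equation*}
as claimed. \hfill$\square$

\section{Proof of Theorem~\ref{theorem}}\label{app:theorem}
Let $\ve_t\triangleq\tw_t-\wopt$. The average $F$ inherits the lower bound in \ref{A1}. Apply it to $\tw_t$ and $\wopt$ in both orders and add. Since $\nabla F(\wopt)=\bm 0$, this gives $\ve_t^T\nabla F(\tw_t)\ge\rho_c\|\ve_t\|^2$. By \eqref{eq:sgd} and Lemma~\ref{lemma},
\begin{align}
\Delta_{t+1}&=\Delta_t-2\eta_t\E\big[\ve_t^T\nabla F(\tw_t)\big]+\eta_t^2\E\|\vh_t\|^2\label{eq:expand}\\
&\le(1-2\eta_t\rho_c)\Delta_t+\frac{\eta_t^2G^2}{1-p_t^1},\notag
\end{align}
which is \eqref{eq:onestep}. For $p_t^1<0.2$ it implies
\begin{equation*}
\Delta_{t+1}\le(1-\eta_t\rho_c)\Delta_t+\tfrac54G^2\eta_t^2 .
\end{equation*}
If $\eta_t\le1/\rho_c$, the factors $1-\eta_t\rho_c$ are nonnegative. Iterating over $t=1,\dots,R$ then yields \eqref{eq:target} with $\frac54G^2$ in place of $B_t+C_t$.

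Finally, in Problem~\ref{problem} we have $\eta_t\le\eta_1\le\frac{1}{4\rho_s}\le\frac1{\rho_c}$. Also $B_t\ge0$, and each of the $L$ summands in $C_t$ is at least one. Thus $B_t+C_t\ge4LG^2\ge\frac54G^2$, which proves \eqref{eq:target}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}
Both examples have $U=2$, $n=L=1$, $P_u=1$, $\rho_c=\rho_s=1$, and $\tilde w_1=w_{\rm opt}=0$. The gradients are exact, so $\sigma_u=0$, and $\eta_t=\eta\triangleq10^{-4}$.

The first example adapts the quadratic instance of Xiang \emph{et al.}~\cite[Prop.~1]{xiang} to \ref{B3}. Take
\begin{gather*}
F_1(w)=\tfrac12(w-1)^2,\qquad F_2(w)=\tfrac12(w+1)^2,\\
\Td=m=2,\qquad b_1=2-\ln6,\qquad b_2=2-\ln3 .
\end{gather*}
Then $x_t^1=\ln6$ and $x_t^2=\ln3$ lie in $(1,2)$. Both batch sizes equal one, and the computation times are i.i.d.\ with mean one. The users deliver with probabilities $5/6$ and $2/3$, so $p_t^1=1/18$, while $q_t^1=e^{-2}<0.2$.

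Since $\eta/(1-p_t^1)\le1$, each new model is a convex combination of the previous one and a point of $\{-1,0,1\}$. The iterates thus stay in $[-1,1]$, and \ref{A3} holds with $G=2$. Here $\Gamma=1/2$, so $B_t=3$, and
\[
C_t=32\,\frac{1+e^{-2}}{1-5e^{-2}}<113 .
\]
The right side of \eqref{eq:target} is therefore below $116\eta=0.0116$ for every $R$. On the other hand,
\[
\E[a_{1,t}^1]=\tfrac{18}{17}\cdot\tfrac56\cdot\big(\tfrac13+\tfrac12\cdot\tfrac23\big)=\tfrac{10}{17},
\qquad \E[a_{2,t}^1]=\tfrac7{17}.
\]
By \eqref{eq:sgd}, $\E[\tilde w_{t+1}]=(1-\eta)\E[\tilde w_t]+3\eta/17$. Hence, as $R\to\infty$,
\[
\Delta_{R+1}\ge\big(\E[\tilde w_{R+1}]\big)^2\longrightarrow 9/289>0.03,
\]
and \eqref{eq:target} fails for large $R$.

For the second example, take $F_1(w)=F_2(w)=w^2/2$, $b_u=0$, $\Td=1$, $m=3/2$, and $G=1$. The users are identical and the iterates remain at zero. We have $p_t^1=e^{-2}<0.2$, but $q_t^1=e^{-4/3}>0.2$. Thus $\Delta_1=B_t=0$ and $C_t<0$, making the right side of \eqref{eq:target} negative. \hfill$\square$

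\section{Proof of Proposition~\ref{prop:rounding}}\label{app:rounding}
Fix $t$ and put $\alpha_u^l\triangleq\E[a_{u,t}^l]$. Now $\E[\vh_t\mid\tw_t]=\nabla F(\tw_t)+\vr$, where
\[
\vr^l=\frac1U\sum_{u=1}^U(U\alpha_u^l-1)\,\E[\vg_{u,t}^l\mid\tw_t].
\]
Jensen's inequality and \ref{A3} give $\E\|\vr\|^2\le\epsilon_t^2G^2$. Inequality~\eqref{eq:cs} did not use \eqref{eq:sym}, and with $\alpha_u^l\le(1+\epsilon_t)/U$ it gives $\E\|\vh_t\|^2\le(1+\epsilon_t)G^2/(1-p_t^1)$. The expansion \eqref{eq:expand} gains one term, which we absorb by the usual Young inequality:
\[
-2\eta_t\E[\ve_t^T\vr]\le\eta_t\rho_c\Delta_t+\frac{\eta_t}{\rho_c}\E\|\vr\|^2 .
\]
This proves \eqref{eq:biased}. Under the last three conditions of the proposition, $\epsilon_t\le\sqrt L$. The final parenthesis in \eqref{eq:biased} is then at most $\frac54(1+\sqrt L)+L\le4L$, and iterating as in Appendix~\ref{app:theorem} gives \eqref{eq:target}.

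For \eqref{eq:eps}, fix $l$ and let $k\triangleq L+1-l$, $S\triangleq\min_uS_t^u$, and $\kappa\triangleq(1+1/S)^L$. By \eqref{eq:delivery},
\[
\pi_u\triangleq\Pr(u\in\cU_t^l)=\frac{(\lambda_t^u)^k}{(k-1)!}\int_0^1s^{k-1}e^{-\lambda_t^us}ds .
\]
This probability increases with $\lambda_t^u$, while the integral decreases. Since $\lambda_t^u/\lambda_t^v\le1+1/S$, it follows that $\pi_u\le\kappa\pi_v$ for all $u$ and $v$.

Choose distinct users $u$ and $v$ with the largest and smallest mean weights in layer $l$, respectively. Let $N\triangleq|\cU_t^l\setminus\{u,v\}|$ and $c_j\triangleq\E[1/(j+N)]/(1-p_t^l)$ for $j=1,2$. By independence,
\[
\alpha_u^l=\pi_u(1-\pi_v)c_1+\pi_u\pi_vc_2,
\]
and likewise with $u$ and $v$ exchanged. As $c_2\ge c_1/2$, we have $\alpha_v^l\ge\pi_vc_1/2$, and so
\[
\alpha_u^l-\alpha_v^l=(\pi_u-\pi_v)c_1\le2(\kappa-1)\alpha_v^l .
\]
By \eqref{eq:sum} the mean weights sum to one, so $\alpha_v^l\le1/U\le\alpha_u^l$. Every mean weight is therefore within $2(\kappa-1)/U$ of $1/U$, which is \eqref{eq:eps}. \hfill$\square$

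\end{document}
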